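# Sharp dimension-free limits of the Hamiltonian Jarzynski estimator for convex potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hamiltonian Jarzynski estimator of Ishida and Hasegawa computes partition functions from deterministic trajectories with a virtual time-dependent mass. For harmonic potentials it can have zero variance. We determine how much of this accuracy survives for convex targets of superlinear and at most polynomial growth, when the protocol is unrestricted and may depend on the target. For a Laplace initial distribution, we find the exact worst-case variance and dissipated work in every dimension. The optimal relative variance per trajectory stays below $3/\sqrt5-1\approx0.342$, and no smaller constant works in all dimensions. As the dimension grows, the worst-case dissipated work tends to $(1-\ln2)/2$ for a Gaussian initial distribution, and to $0.0742\ldots$ for the best target-independent one. Convexity cannot be dropped. For a mixture of two Gaussians of unequal widths, every protocol with a log-concave initial distribution needs exponentially many trajectories, and we find the optimal exponent. The upper bounds are existence results and do not provide efficient protocols.

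## I. Introduction

Free energies in statistical mechanics and model evidences in Bayesian inference are both determined by a partition function
$$Z=\int_{\mathbb R^N}e^{-U_{\rm end}(q)}\,dq,$$
where we set the inverse temperature to one. The Jarzynski equality [1] expresses $Z$ as an exponential average of the work along driven trajectories. Rare trajectories dominate this average, so the required sample size typically grows exponentially with $N$ [2,3]. With Langevin dynamics one compensates by driving more slowly, at a cost analyzed in Ref. [4].

Ishida and Hasegawa [5] replaced the heat bath by a virtual momentum. For translated or rescaled harmonic potentials, their Hamiltonian Jarzynski estimator (HJE) dissipates $O(\tau^{-2})$ in time $\tau$ and has zero variance at special durations. They also noted that an isolated system can dissipate even as $\tau\to\infty$. They proposed a time-dependent mass as a remedy, and multistable systems as a promising application. This leaves open how accurate the HJE can be for anharmonic targets once the potential and the mass are both scheduled optimally.

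For a fixed pair of Hamiltonians, the relevant principle is known: the best volume-preserving map matches energy shells that enclose equal volumes. This is due to Gardner [6] for the mean energy (see also Ref. [7]), and to Xiao and Gong [8] and Deng *et al.* [9] for the variance of the exponential work. Draxler *et al.* [10] derived a corresponding lower bound for volume-preserving normalizing flows, including an optimal global scale. Such rearrangements can be approximated by Hamiltonian flows [11,12], and in $L^p$ by flows driven only through the potential [13]. These results reduce the problem for a given target to one dimension, but they do not bound its value uniformly over a class of targets. The closest uniform result is the sharp inequality $\operatorname{Var}U\le N$ for convex potentials, due to Nguyen and Wang (see Ref. [14]). It controls the width of the energy distribution, whereas the error of an estimator depends on a ratio of densities.

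In this paper we solve the worst-case problem for convex targets of superlinear and at most polynomial growth. With a Laplace initial distribution, the hard wall is extremal in every dimension, and this gives sharp dimension-free constants. We then find the high-dimensional minimax dissipated work over all initial distributions. Finally, we show that for a two-component Gaussian mixture, no protocol with a log-concave initial distribution avoids an exponential cost.

## II. Method

Following Ref. [5], we take
$$H(q,p;t)=U(q;t)+\frac{|p|^2}{2m(t)},\qquad 0\le t\le\tau,$$
with $m(t)>0$, $U(\cdot\,;0)=U_{\rm init}$ and $U(\cdot\,;\tau)=U_{\rm end}$. The two end potentials are always assumed continuous, normalizable and divergent at infinity. A *protocol* is any such schedule with a globally defined flow $\Phi$ from time $0$ to $\tau$. We allow finitely many jumps in time, including jumps at the endpoints.

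Let $H_0,H_1$ be the end Hamiltonians, with masses $m_0,m_1$, Gibbs densities $\rho_0,\rho_1$ and free energy difference $\Delta F$. A trajectory starting at $z=(q,p)\sim\rho_0$ has work $W=H_1(\Phi z)-H_0(z)$ and normalized weight
$$w=e^{-(W-\Delta F)}=\frac{\rho_1(\Phi z)}{\rho_0(z)},\qquad\langle w\rangle=1.$$
With $n$ independent trajectories, the HJE satisfies $\hat Z_n/Z=n^{-1}\sum_jw_j$. Its relative variance is $\operatorname{Var}(w)/n$, and the dissipated work is $W_{\rm diss}=-\langle\ln w\rangle$. We study
$$V^*=\inf\operatorname{Var}(w),\qquad D^*=\inf W_{\rm diss},$$
where the infima run over all protocols, including their end masses, for given $U_{\rm init}$ and $U_{\rm end}$.

Put $k=N/2$. For a potential $U$ and mass $m$, the phase volume below energy $E$ is
$$\Omega(E)=\frac{(2\pi m)^k}{\Gamma(k+1)}\int(E-U(q))_+^k\,dq.\tag{1}$$
In equilibrium, the volume entropy $S=\ln\Omega(H)$ has density
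$$\pi(s)=\frac{e^{s-g(s)}}{\int e^{-H}dz},\qquad g(s)=\Omega^{-1}(e^s).\tag{2}$$
*Changing the mass translates $\pi$, by any desired amount, and leaves its shape unchanged.* We write $\pi_0,\pi_1$ for the densities belonging to $H_0,H_1$, and define the *sorted weight*
$$w_*=\pi_1(S)/\pi_0(S),\qquad S\sim\pi_0.$$

**Lemma 1.** *Fix $H_0$, $H_1$ and $\tau>0$. Every protocol satisfies $\langle f(w)\rangle\ge\langle f(w_*)\rangle$ for all convex $f$. The right-hand side is the infimum over protocols in each of these cases:*

1. *$f(w)=w^2$, $U_{\rm init}=\|q\|_1$, and $U_{\rm end}/|q|\to\infty$.*
2. *$f(w)=-\ln w$, $U_{\rm init}$ is homogeneous of positive degree, and $U_{\rm end}$ grows at most polynomially.*
3. *$f(w)=(w-T)_+$ with $T>0$, and $U_{\rm end}/|q|\to\infty$.*

The inequality is the rearrangement principle of Refs. [6,8–10]. Attaining it for unbounded costs requires control of the tails, so we give a proof in Appendix A.

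If $U$ is homogeneous of degree $\nu$, then $\Omega\propto E^C$ with $C=k+N/\nu$, and $\pi$ is a translate of
$$\gamma_C(s)=\frac{\exp(s-e^{s/C})}{\Gamma(C+1)}.$$
This is the density of $C\ln G_C$, where $G_C$ is a gamma variable of shape $C$. The Laplace potential $\|q\|_1$, a harmonic potential and a hard wall ($\nu\to\infty$) have $C=3k$, $2k$ and $k$, respectively. With $I(x)=x-1-\ln x$, Stirling's formula gives
$$\gamma_C(C\ln C+s)=\frac{e^{-\epsilon(C)}}{\sqrt{2\pi C}}\,e^{-C\,I(e^{s/C})},\qquad\frac1{12C}-\frac1{360C^3}<\epsilon(C)<\frac1{12C}.\tag{3}$$
Hence $\gamma_{rk}$, centered at its mode and rescaled by $\sqrt k$, converges to $\mathcal N(0,r)$ pointwise and in $L^1$ as $k\to\infty$.

Let $D$ denote the Kullback–Leibler divergence. Direct substitution gives
$$D(\gamma_C\|\gamma_B(\cdot-a))=a+e^{-a/B}\langle G_C^{C/B}\rangle-C+\ln\frac{\Gamma(B+1)}{\Gamma(C+1)},$$
and therefore
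$$\min_aD(\gamma_C\|\gamma_B(\cdot-a))=B-C+B\ln\frac{\Gamma(C+C/B)}{B\,\Gamma(C)}+\ln\frac{\Gamma(B+1)}{\Gamma(C+1)}.\tag{4}$$

## III. Theoretical analysis

Let $\mathcal U_N$ be the set of convex potentials on $\mathbb R^N$ that grow superlinearly and at most polynomially. It contains every strongly convex potential with a Lipschitz gradient, whatever its condition number.

### A. Convex targets

The initial distribution needs heavy enough tails. Since $\int\gamma_B(s-a)^2/\gamma_C(s)\,ds=\infty$ for $B>C$, a homogeneous initial potential of degree $\nu>1$ gives $V^*=\infty$ for the targets $|q|^{\nu'}$ with $1<\nu'<\nu$. This includes the Gaussian case. We therefore start from the Laplace distribution. The sorted weights of the hard wall are then
$$w_a=\gamma_k(S-a)/\gamma_{3k}(S),\qquad S\sim\gamma_{3k},\quad a\in\mathbb R.$$

**Theorem 1.** *Let $N\ge1$ and $U_{\rm init}=\|q\|_1$.*

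*(a) For every convex $U_{\rm end}$ and every $a$, there are end masses such that $\langle f(w_*)\rangle\le\langle f(w_a)\rangle$ for all convex $f$ simultaneously.*

*(b) The worst-case values are*
$$\sup_{U_{\rm end}\in\mathcal U_N}V^*=v_N:=\inf_a\operatorname{Var}(w_a),$$
$$\sup_{U_{\rm end}\in\mathcal U_N}D^*=d_N:=k\ln\frac{3(3k+1)(3k+2)}{e^2}+\ln\frac{\Gamma(k+1)}{\Gamma(3k+1)}.$$

*(c) For every $N$,*
$$v_N<\frac3{\sqrt5}-1\approx0.342,\qquad d_N<1-\frac{\ln3}2\approx0.451,$$
*and these constants are the limits as $N\to\infty$.*

The proof is in Appendices B and C and combines two facts. The Gaussian momentum makes the entropy of any target at least as spread out as that of the hard wall, between every pair of quantiles. Convexity makes $\pi_1/\pi_0$ unimodal. For a suitable mass, the additional spread moves every quantile away from the peak of this ratio.

For example, every target in $\mathcal U_N$ has a protocol for which 35 trajectories give a relative root-mean-square error below $10\%$, in any dimension.

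### B. Choice of the initial distribution

Dissipated work, the criterion used in Ref. [5], is less sensitive to tails than the variance. We can therefore optimize the initial distribution as well. Put $r_0=\frac32\ln3$.

**Theorem 2.** *(a) Fix $\nu>0$, and let $U_{\rm init}=\sum_i|q_i|^\nu$ and $r=1+2/\nu$. Then*
$$\lim_{N\to\infty}\ \sup_{U_{\rm end}\in\mathcal U_N}D^*=\tfrac12\max\{I(r),I(r/3)\}.$$
*For the Gaussian choice $\nu=2$, this equals $(1-\ln2)/2\approx0.153$.*

*(b) With the infimum taken over all initial potentials, convex or not,*
$$\lim_{N\to\infty}\ \inf_{U_{\rm init}}\ \sup_{U_{\rm end}\in\mathcal U_N}D^*=\tfrac12I(r_0)\approx0.0742.$$
*This limit is attained in (a) by $\nu=2/(r_0-1)\approx3.09$.*

The entropy of a general convex target is not a sum of independent terms, so we do not use a central limit theorem. Instead we show that its scaling limits have the form $e^{-\psi}$ with $1/3\le\psi''\le1$, and apply the following inequality.

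**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ have a Lipschitz derivative, with $1/3\le\psi''\le1$ almost everywhere. Let $P_r$ denote convolution with $\mathcal N(0,r)$. Then*
$$\ln\int e^{-\psi}+\min_aP_{r_0}\psi(a)\le\tfrac12\ln(2\pi)+\tfrac12r_0.\tag{5}$$

Equality holds at both extremes, $\psi=y^2/2$ and $\psi=y^2/6$. Lemma 2 and Theorem 2 are proved in Appendix D.

## IV. Model systems

### A. Quartic potential

Take $U_{\rm init}=\sum_iq_i^2/2$ and $U_{\rm end}=\sum_iq_i^4$. Suppose the potential remains a sum of one-coordinate terms, as it does under linear interpolation. Then the dissipated work is additive over coordinates. Lemma 1 and Eq. (4) with $(C,B)=(1,3/4)$ give
$$W_{\rm diss}>0.012\,N$$
for every duration and every mass schedule.

For unrestricted protocols, Eq. (4) with $(C,B)=(N,3N/4)$ and Stirling's formula give
$$D^*\to\tfrac12I(4/3)\approx0.023.$$
Thus bounded dissipation requires a protocol that couples the coordinates, although they are independent at both ends.

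### B. Gaussian mixture model

In the mixture experiments of Ref. [5], all peaks have the same shape. We now let their widths differ:
$$e^{-U_{\rm end}}=\tfrac12\mathcal N(\mu_1,\mathrm{Id})+\tfrac12\mathcal N(\mu_2,\sigma^2\mathrm{Id}),$$
with $\sigma>1$ fixed and arbitrary centers. Let $n_*$ be the least $n$ for which some protocol achieves $|\hat Z_n/Z-1|\le0.1$ with probability at least $3/4$. For $\lambda>1$, define
$$\Lambda(\lambda)=I\!\left(\frac{\ln\lambda}{\lambda-1}\right)>0,$$
which is the logarithm of Specht's ratio.

**Theorem 3.** *As $N\to\infty$, every Gaussian initial distribution has*
$$\ln n_*=N\Lambda(\sigma)+O(\sqrt N).$$
*Every convex initial potential, even one chosen for this target, has*
$$\ln n_*\ge\tfrac32N\Lambda(\sigma^{2/3})-O(\sqrt N),$$
*and $\|q\|_1$ attains this bound up to $O(\sqrt N)$. The implied constants depend only on $\sigma$.*

The proof is in Appendix E. For $\sigma=2$, the two exponents are approximately $0.060N$ and $0.040N$. The entropies of the two peaks differ by $N\ln\sigma$, and the mass can align the initial entropy with only one of them.

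Dissipated work does not detect this failure. Starting from the first component, with equal end masses and $\Phi$ the identity, we have $w\ge1/2$ and hence $W_{\rm diss}\le\ln2$.

## V. Concluding remarks

Zero variance does not extend from harmonic potentials to all of $\mathcal U_N$, but a small dimension-free variance does, and Theorem 1 gives its exact worst-case value for the Laplace start. For multistable targets, a difference in the widths of two peaks can defeat every schedule of potential and mass that starts from a log-concave distribution.

The lower bounds use only the conservation of phase volume, so they also apply to symplectic integrators. The protocols behind the upper bounds depend on the target, and we have not bounded their forces, their number of steps or the cost of finding them. Theorem 2 is asymptotic. We have not determined whether the hard wall also maximizes $D^*$ for a Gaussian start at each finite $N$.

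## Appendix A: Optimal weights of the HJE

We prove Lemma 1. For any protocol and $T>0$,
$$\langle(w-T)_+\rangle=\int_0^\infty\operatorname{vol}\big(\{\rho_1\circ\Phi>y\}\setminus\{T\rho_0>y\}\big)dy\ge\int_0^\infty\big(\operatorname{vol}\{\rho_1>y\}-\operatorname{vol}\{T\rho_0>y\}\big)_+dy.$$
On $(\mathbb R,e^sds)$, the functions $e^{-s}\pi_j(s)$ are decreasing and equimeasurable with $\rho_j$. Their superlevel sets are nested, so the last expression equals $\langle(w_*-T)_+\rangle$. For variables with equal means, comparison for all functions $(w-T)_+$ implies comparison for all convex functions [15]. This proves the inequality.

For attainability, first replace $H_1$ by $H_1(q/\alpha,\alpha p)$ with $\alpha^2=m_1/m_0$. This leaves $\pi_1$ unchanged, and Step 3 shows that the linear map can be appended to any protocol.

In the three cases, $\langle f(w)\rangle$ equals $\int c(z,\Phi z)\,dz$ up to a finite constant, where
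$$c(z,z')=\frac{\rho_1(z')^2}{\rho_0(z)},\qquad\rho_0(z)\,[H_1(z')-\min H_1],\qquad(\rho_1(z')-T\rho_0(z))_+,$$
respectively. Each cost is continuous and nonnegative. The growth assumptions give
$$\int\sup_{|e|\le M}c(z,z+e)\,dz<\infty\quad\text{for every }M.\tag{A1}$$
Let $c_*$ be the cost corresponding to $w_*$.

*Step 1: restriction to a cube.* The compact sets $A_j=\{\Omega_j(H_j)\le v\}$ both have volume $v$. We couple Lebesgue measure with itself in three parts:

- Couple $A_0$ to $A_1$ so that $\Omega_0(H_0(z))=\Omega_1(H_1(z'))$. This is possible because both sides are uniform on $[0,v]$, and it costs at most $c_*$.
- Couple $A_1\setminus A_0$ to $A_0\setminus A_1$ arbitrarily.
- Use the identity elsewhere.

In the second part, $H_1(z')\ge H_1(z)$ and $H_0(z)\ge H_0(z')$. Hence $c(z,z')\le c(z,z)$ in cases 1 and 3, and $c(z,z')\le c(z',z')$ in case 2. The total cost is at most
$$c_*+\int_{(A_0\cap A_1)^c}c(z,z)\,dz,$$
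which tends to $c_*$ as $v\to\infty$. Fix a large $v$ and a cube $Q\supset A_0\cup A_1$.

*Step 2: a Hamiltonian map.* This step is a version of Katok's lemma [11]. Divide $Q$ into small equal cubic cells. The coupling induces a doubly stochastic matrix on the cells. By Birkhoff's theorem and the uniform continuity of $c$ on $Q\times Q$, some permutation of the cells costs at most $o(1)$ more as the mesh shrinks.

Place a slightly smaller closed cube, called a tile, in every cell but one. Sliding a tile into an adjacent empty cell is the time-one map of a linear Hamiltonian, smoothly cut off inside those two cells. Wilson's theorem [16] states that on a finite simple 2-connected bipartite graph other than a cycle, such slides realize every even permutation fixing the vacancy. Our permutation becomes one of these after it is altered on at most four cells.

Those cells and the margins around the tiles have arbitrarily small volume, and $c$ is bounded on $Q\times Q$. We obtain a map $\Psi$ with cost arbitrarily close to $c_*$. It is a finite composition of time-one maps of smooth Hamiltonians supported in $Q$.

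*Step 3: linear maps.* Take unit mass and $U=q^{\mathsf T}Aq/2$, where $A$ is symmetric and its eigenvalues are squares of positive rationals. These flows are periodic, so their forward-time compositions form a group. It is path connected and hence a Lie subgroup of $\mathrm{Sp}(2N,\mathbb R)$ [17].

Such matrices $A$ are dense in the positive cone. The Lie algebra of the group therefore contains $|p|^2$ and every $q^{\mathsf T}Aq$ with $A$ symmetric. Poisson brackets give every $p^{\mathsf T}Bp$ with $B$ symmetric, and then every $q^{\mathsf T}ABp$. These span the quadratic forms. Thus every linear symplectic map is realized exactly by a protocol.

*Step 4: approximation with bounded displacement.* We approximate by shears, as in Refs. [13,18], while keeping a bound on $\sup_z|\Phi z-z|$.

Consider $a\cos(\xi\cdot z+\phi)$ with $\xi\ne0$. A linear symplectic change of variables turns it into $V=a\cos(q_1+\phi)$. Apply the potential $V/\delta$ for time $\delta$, followed by the linear map $(q,p)\mapsto(q-\delta p,p)$. This changes $p_1$ by at most $|a|$, changes $q_1$ by at most $\delta|a|$, and fixes the other coordinates. As $\delta\to0$, it converges locally uniformly to the time-one map of $V$. In the original variables, its displacement is at most $|a||\xi|+O(\delta)$, uniformly in $z$.

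Now let $\mathcal G\in C_c^\infty$. Riemann sums of its Fourier integral give trigonometric sums $\sum_la_l\cos(\xi_l\cdot z+\phi_l)$ that converge to $\mathcal G$ in $C^2_{\rm loc}$, with $\sum_l|a_l||\xi_l|\le M$ for a fixed $M$. Their flows converge locally uniformly to the flow of $\mathcal G$. Approximate each by a Lie–Trotter product, and each factor by the pulse above. This gives protocols that converge locally uniformly to the time-one map of $\mathcal G$, with displacement at most $M+1$.

Composing finitely many such approximations gives protocols $\Phi_j\to\Psi$ with uniformly bounded displacement. By Eq. (A1) and dominated convergence, their costs converge to that of $\Psi$. Finally, multiplying the intermediate Hamiltonians by a constant rescales the duration to $\tau$. ∎

## Appendix B: Comparison with the hard wall

We prove Theorem 1(a). Write $U=U_{\rm end}$, normalize $\min U=0$, and choose $m_0$ so that $\pi_0=\gamma_{3k}$. We use the coordinate $x=e^{s/3k}$. Let $X(u)$ and $Y(u)$ be the quantile functions of $x$ under $\pi_1$ and under $\pi_a:=\gamma_k(\cdot-a)$, respectively.

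*The ratio $X/Y$ is nondecreasing.* This is a comparison in the dispersive order [15]. Let $F_k$ be the distribution function of $G_k$, and define $J$ on $[0,1)$ by
$$J(F_k(y))=y_+^ke^{-y}/\Gamma(k+1).$$
Then $J(u)$ is the density $\pi_a$ evaluated at its own $u$-quantile. It is concave, because $J'(F_k(y))=1-y/k$.

Under $\rho_1$, the kinetic energy has the law of $G_k$ and is independent of $q$. At $s=\ln\Omega_1(E)$, Eqs. (1) and (2) give
$$\Pr(S\le s)=\mathbb E\,F_k(E-U(q)),\qquad\pi_1(s)=\mathbb E\,J\big(F_k(E-U(q))\big),$$
where $q$ has the target distribution. Jensen's inequality yields $\pi_1(s)\le J(\Pr(S\le s))$. The derivative of a quantile function is the reciprocal of the density, so $\ln X-\ln Y$ is nondecreasing.

*The likelihood ratio is unimodal.* The Borell–Brascamp–Lieb theorem [19] states that if $\varphi$ is positive and concave on a convex subset of $\mathbb R^N\times\mathbb R$, then $(\int\varphi(q,E)^kdq)^{1/(k+N)}$ is concave on its support. Taking $\varphi=E-U(q)$ shows that $\Omega_1^{1/3k}$ is concave. Its inverse $h$ is convex and increasing, with $h(0)=0$, and
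$$R(x):=\frac{\pi_1}{\pi_0}=\text{const}\times e^{x-h(x)}.$$

*Choice of the mass.* Changing $m_1$ replaces $X$ by $\lambda X$ and $h(x)$ by $h(x/\lambda)$, for any desired $\lambda>0$. With $h'$ the right derivative, the nondecreasing function
$$\ell(u)=h'(X(u))\,\frac{X(u)}{Y(u)}$$
is therefore independent of $m_1$.

Let $y_u$ be the $u$-quantile of $G_k$. Then $Y(u)\propto y_u^{1/3}$. Also $h(X(u))\ge y_u$, because the total energy is at least the kinetic energy. Since $xh'(x)\ge h(x)$, it follows that $\ell(u)\to\infty$ as $u\to1$.

Put $u_0=\inf\{u:\ell(u)\ge1\}<1$. Choose $m_1$ so that $X/Y=1$ at $u_0$, and put $x_0=X(u_0)$. If $u_0=0$, these are understood as limits. The limit of $X/Y$ is then positive and finite, because $X^{3k}$ and $Y^{3k}$ are both asymptotic to positive multiples of $u$.

For $u>u'>u_0$ we have
$$h'(X(u))\ge h'(X(u'))\ge Y(u')/X(u').$$
Letting $u'\downarrow u_0$ gives $h'\ge1$ on $(x_0,\infty)$. The same argument from below gives $h'\le1$ on $(0,x_0)$. Thus $R$ is nondecreasing up to $x_0$ and nonincreasing after it.

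Since $Y$ and $X/Y$ are nondecreasing, $Y(u)$ lies between $x_0$ and $X(u)$. Hence $R(X(u))\le R(Y(u))$ for every $u$. For $A=\{R>T\}$, this gives $\pi_1(A)\le\pi_a(A)$, and so
$$\langle(w_*-T)_+\rangle=\pi_1(A)-T\pi_0(A)\le\pi_a(A)-T\pi_0(A)\le\langle(w_a-T)_+\rangle.$$
Both weights have mean one, which proves the claim. ∎

## Appendix C: Variance and $W_{\rm diss}$ for the hard wall

We prove Theorem 1(b) and (c), using the following observation.

*Semicontinuity.* Suppose that densities $\pi_0^{(j)},\pi_1^{(j)}$ converge pointwise to positive probability densities. Let $f(w)=(w-1)^2$ or $f=I$, and minimize $\langle f(w_*)\rangle$ over translations of $\pi_1^{(j)}$. Then the lower limit of these infima is at least the infimum for the limiting pair. Indeed, along convergent translations this follows from Fatou's lemma. Along translations tending to infinity, $w_*\to0$ in probability while $\langle w_*\rangle=1$, so both costs diverge.

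The upper bounds in (b) follow from (a), Lemma 1 and Eq. (4) with $(C,B)=(3k,k)$. The lower bounds follow from semicontinuity for the targets $|q|^\nu$ as $\nu\to\infty$.

*Dissipated work.* Stirling's formula gives
$$d_N=k\ln\Big[\Big(1+\frac1{3k}\Big)\Big(1+\frac2{3k}\Big)\Big]-\frac{\ln3}2+\epsilon(k)-\epsilon(3k)\ \longrightarrow\ 1-\frac{\ln3}2.$$
Since $\ln(1+x)\le x-x^2/[2(1+x)]$ for $x\ge0$, the first term is at most $1-2/(9k+6)$. For $k\ge1/2$ we have $2/(9k+6)>1/(12k)>\epsilon(k)$ and $\epsilon(3k)>0$. This proves the strict bound.

*Variance.* We have
$$\int\frac{\mathcal N(a,1)^2}{\mathcal N(0,3)}=\frac3{\sqrt5}e^{a^2/5},$$
so semicontinuity gives $\liminf v_N\ge3/\sqrt5-1$.

For the upper bound, choose $a$ to align the modes of $\gamma_k(\cdot-a)$ and $\gamma_{3k}$. Measure $s$ from the common mode and substitute $y=e^{\theta s/k}$, with $\theta>0$. Equation (3) gives
$$\langle w_a^2\rangle=\sqrt{\frac{3k}{2\pi}}\;\frac{e^{\epsilon(3k)-2\epsilon(k)}}{\theta}\int_0^\infty e^{-F(y)}dy,\tag{C1}$$
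where
$$F(y)=k\big(2y^{1/\theta}-3y^{1/(3\theta)}+1\big)-(k/\theta-1)\ln y.$$
Here $F(1)=0$, $F'(1)=1$, and
$$\theta^2F''(y)=2k(1-\theta)y^{1/\theta-2}+k(\theta-\tfrac13)y^{1/(3\theta)-2}+\theta(k-\theta)y^{-2}.$$

Let $k\ge1$. By a change of sign, the equation $k(17/9-5\theta)+2\theta^3=0$ has a root $\theta\in(1/3,0.41)$. At this root the three coefficients above are positive, and the mean of the three exponents, weighted by those coefficients, is zero. The weighted arithmetic–geometric mean inequality gives
$$F''\ge A:=\frac{5k}{3\theta^2}-1>8k.$$
Thus $F(y)\ge(y-1)+A(y-1)^2/2$. Extending the integral to the real line,
$$\langle w_a^2\rangle\le\frac3{\sqrt5}\sqrt{1+\frac1A}\;e^{1/(2A)+\epsilon(3k)-2\epsilon(k)}\le\frac3{\sqrt5}\exp\Big(\frac1{8k}-\frac2{15k}\Big)<\frac3{\sqrt5}.$$
Here we used $2\epsilon(k)-\epsilon(3k)>2/(15k)$, which follows from Eq. (3).

For $k=1/2$, take $\theta=1/2$. Then $F=y^2-\frac32y^{2/3}+\frac12\ge y^2-y$. The prefactor in Eq. (C1) is
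$$\frac2{\pi e}\,\frac{\Gamma(5/2)\,e^{3/2}}{(3/2)^{3/2}}<0.76,$$
and $\int_0^\infty e^{y-y^2}dy<1.74$. Their product is below $1.33<3/\sqrt5$. ∎

## Appendix D: $W_{\rm diss}$ of the HJE in high dimension

*Proof of Lemma 2.* We compare the heat flow of $e^{-\psi}$ with a Hopf–Lax evolution of a smoothed $\psi$. The relation between these two evolutions is classical; see, e.g., Ref. [20]. Set
$$\varrho(t)=\frac32\ln\frac{1+t}{1+t/3},\qquad\varrho'(t)=\frac1{(1+t)(1+t/3)},$$
and define
$$u(t,y)=\min_a\Big[P_{\varrho(t)}\psi(a)+\frac{(y-a)^2}{2t}\Big]+\frac{\ln(1+t)-\varrho(t)}2.$$
This function is smooth for $t>0$ and bounded below, and it extends continuously to $u(0,\cdot)=\psi$.

Let $\kappa\in[1/3,1]$ be the second derivative of $P_{\varrho(t)}\psi$ at the minimizer $a$. Then $u_y=(y-a)/t$ and $u_{yy}=\kappa/(1+t\kappa)$, so
$$2u_t+u_y^2-u_{yy}=(1-\kappa)\Big[\frac1{(1+t)(1+t\kappa)}-\varrho'(t)\Big]\le0.$$
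Hence $e^{-u}$ is a bounded supersolution of $\partial_t=\frac12\partial_y^2$. The maximum principle gives $P_te^{-\psi}(0)\le e^{-u(t,0)}$. Dropping the nonnegative quadratic term in $u$, we obtain
$$\int e^{-\psi(y)-y^2/2t}dy\le\sqrt{\frac{2\pi t}{1+t}}\;\exp\Big[\frac{\varrho(t)}2-\min_aP_{\varrho(t)}\psi(a)\Big].$$
As $t\to\infty$, $\varrho(t)\to r_0$, and Eq. (5) follows. ∎

Let $\pi\propto e^{-\psi}$. Then
$$D(\mathcal N(a,r)\|\pi)=P_r\psi(a)+\ln\int e^{-\psi}-\tfrac12\ln(2\pi er).$$
Since $1/6\le\partial_rP_r\psi\le1/2$ and $r_0/3=\frac12\ln3$, Eq. (5) implies
$$\min_aD(\mathcal N(a,r)\|\pi)\le\begin{cases}\frac12I(r),&r\ge r_0,\\[2pt]\frac12I(r/3),&r\le r_0.\end{cases}\tag{D1}$$
The right-hand side is $\frac12\max\{I(r),I(r/3)\}$, because $I(r)-I(r/3)=\frac23(r-r_0)$.

*Upper bound in Theorem 2(a).* Take any sequence of targets in $\mathcal U_N$, with $k\ge1$ and $N\to\infty$. By Appendix B, $g$ is a convex function of $e^{s/3k}$. By Eq. (1) and Minkowski's inequality, $\Omega_1^{1/k}\propto\|(E-U)_+\|_{L^k}$ is convex in $E$. Thus $g$ is also a concave function of $e^{s/k}$. Together these facts show that $g$ is $C^1$ and that $\ln g'$ is Lipschitz, with
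$$\frac1{3k}\le(\ln g')'\le\frac1k.$$

Choose the final mass so that $g'(0)=1$. In the variable $y=s/\sqrt k$, the density $\pi_1$ is proportional to $e^{-\psi_N}$, where
$$\psi_N(y)=g(\sqrt k\,y)-g(0)-\sqrt k\,y.$$
We have $\psi_N(0)=\psi_N'(0)=0$ and
$$\tfrac13e^{-|y|/\sqrt k}\le\psi_N''\le e^{|y|/\sqrt k}.$$
Every subsequence therefore has a further subsequence converging locally uniformly to some $\psi$ that satisfies the hypotheses of Lemma 2.

By Eq. (3), the centered and rescaled initial density is proportional to $e^{-\chi_N}$, where
$$\chi_N(y)=rk\,I\big(e^{y/(r\sqrt k)}\big)\to y^2/(2r).$$
Both $\psi_N$ and $\chi_N$ are at most $y^2e^{|y|}$. Being convex with superlinear limits, both are at least $2|y|-\text{const}$ for large $N$ in the subsequence. By dominated convergence, for each fixed shift $a$ of the initial density,
$$D(\pi_0\|\pi_1)\to D(\mathcal N(a,r)\|\pi).$$
Lemma 1 and Eq. (D1) give the upper bound.

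*Lower bound in Theorem 2(a).* For $b\in(1,3)$, the target $|q|^{2/(b-1)}$ belongs to $\mathcal U_N$ and has $C=bk$. Semicontinuity gives $\liminf D^*\ge\frac12I(r/b)$. Now let $b\to1$ and $b\to3$.

*Proof of Theorem 2(b).* The upper bound is (a) with $r=r_0$. For any densities $\pi_0,\alpha,\alpha'$ and any $\theta\in(0,1)$, Jensen's inequality gives
$$\theta D(\pi_0\|\alpha)+(1-\theta)D(\pi_0\|\alpha')\ge-\ln\int\alpha^\theta\alpha'^{\,1-\theta}.$$
Take $\alpha,\alpha'$ to be arbitrary translates of $\gamma_{bk},\gamma_{b'k}$, with $b,b'\in(1,3)$. By their $L^1$ convergence and Hölder's inequality, the integral differs from its Gaussian counterpart by $o(1)$, uniformly in the translations. The Gaussian integral is largest when the means coincide. Hence, uniformly in $U_{\rm init}$,
$$\sup_{\mathcal U_N}D^*\ge\frac12\Big[\ln\Big(\frac\theta b+\frac{1-\theta}{b'}\Big)+\theta\ln b+(1-\theta)\ln b'\Big]-o(1).$$
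Let $N\to\infty$, and then $b\to1$ and $b'\to3$. Choose $\theta$ so that $\theta+(1-\theta)/3=1/r_0$. Then $(1-\theta)\ln3=r_0-1$, and the bound becomes $\frac12I(r_0)$. ∎

## Appendix E: Number of trajectories for the Gaussian mixture

We prove Theorem 3. Write $\rho_1=\frac12(\rho^{(1)}+\rho^{(2)})$, where the $\rho^{(j)}$ are Gaussian densities on phase space. Their differential entropies satisfy $\Sigma_2-\Sigma_1=N\ln\sigma$.

Under $\rho^{(j)}$, the variable $-\ln\rho^{(j)}$ has mean $\Sigma_j$ and variance $N$. The ratio $\rho_1/\rho^{(j)}$ is at least $1/2$ and has mean one. By the Chebyshev and Markov inequalities, for each $\eta>0$ there is a constant $K=K(\eta)$ such that
$$B_j=\{|\ln\rho_1+\Sigma_j|\le K\sqrt N\}\quad\text{satisfies}\quad\rho^{(j)}(B_j)\ge1-\eta.$$

Let $C=N$ for a Gaussian start and $C=3N/2$ for a general convex start. Put
$$\lambda=\sigma^{N/C},\qquad x_1=\frac{\ln\lambda}{\lambda-1}<1,\qquad x_2=\lambda x_1>1.$$
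Then $I(x_1)=I(x_2)=\Lambda(\lambda)$, and $\Sigma_j-C\ln x_j$ does not depend on $j$.

*Lower bound.* For convex $U$, the function $\beta\mapsto\beta^N\int e^{-\beta U}dq$ is log-concave (Theorem 2.9 of Ref. [14]). Thus $\ln(\beta^C\int\rho_0^\beta)$ is concave in $\beta$ for $C=3N/2$. For a Gaussian start and $C=N$, it is affine. In both cases, the tangent at $\beta=1$ gives
$$\int\rho_0^\beta\le\beta^{-C}e^{(1-\beta)(\Sigma_0-C)},\qquad\beta>0,\tag{E1}$$
where $\Sigma_0$ is the entropy of $\rho_0$.

Suppose that $n$ trajectories suffice, and put $T=1.1n$. On the event of success, every weight is at most $T$ and their mean is at least $0.9$. Therefore
$$\langle w\,\mathbf 1_{w\le T}\rangle\ge0.9\times\tfrac34=0.675.$$
Take $\eta=0.1$, so that $\rho_1(B_j)\ge0.45$. Each set $\{w\le T\}\cap\Phi^{-1}B_j$ then has probability at least $1/8$ under the density $\rho_1\circ\Phi$. On this set $\rho_0\ge(\rho_1\circ\Phi)/T$, so
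$$\int\rho_0^\beta\ge\tfrac18T^{-\beta}\exp\big[(1-\beta)\Sigma_j-|1-\beta|K\sqrt N\big].$$
Comparing with Eq. (E1) at $\beta=1/x_j$ gives
$$\ln T\ge C\,I(x_j)+(x_j-1)(\Sigma_j-C\ln x_j-\Sigma_0)-O(\sqrt N).$$
The second factor of the middle term is the same for $j=1,2$, while $x_j-1$ takes both signs. That term is therefore nonnegative for at least one $j$, and $\ln n\ge C\Lambda(\lambda)-O(\sqrt N)$.

*Upper bound.* For the Gaussian or Laplace start, choose the masses so that $\pi_0=\gamma_C$ and $\Sigma_j=C\ln(Cx_j)$ for both $j$.

Since $\Omega_1(E)e^{-E}\le\int e^{-H_1}$, we have $\pi_1\le1$. Equivalently, $S=\ln\Omega_1(H_1)$ satisfies $S\le-\ln\rho_1$. Hence $S\le\Sigma_j+K\sqrt N$ on $B_j$. Also $\operatorname{vol}\{S\le s\}=e^s$, so
$$\rho_1\big(B_j\cap\{S\le\Sigma_j-2K\sqrt N\}\big)\le e^{-K\sqrt N}.$$
For large $N$, it follows that $S$ lies within $2K\sqrt N$ of $\Sigma_1$ or $\Sigma_2$ with $\rho_1$-probability at least $1-2\eta$. For such values, Eq. (3) gives
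$$w_*\le1/\gamma_C(S)\le T:=\exp\big[C\Lambda(\lambda)+O(\sqrt N)\big].$$
Thus $\langle(w_*-T)_+\rangle\le2\eta$, and Lemma 1 provides a protocol with $\langle(w-T)_+\rangle\le3\eta$.

We finish with a truncation, as in Ref. [3]. Split $w=\min(w,T)+(w-T)_+$. The first part has variance at most $T$, so
$$\big\langle|\hat Z_n/Z-1|\big\rangle\le\sqrt{T/n}+6\eta.$$
With $\eta=10^{-3}$ and $n=\lceil10^4T\rceil$, Markov's inequality bounds the failure probability by $0.16<1/4$. ∎

## References

[1] C. Jarzynski, Phys. Rev. Lett. **78**, 2690 (1997).

[2] C. Jarzynski, *Rare events and the convergence of exponentially averaged work values*, arXiv:cond-mat/0603185.

[3] S. Chatterjee and P. Diaconis, Ann. Appl. Probab. **28**, 1099 (2018).

[4] W. Guo, M. Tao, and Y. Chen, *Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond*, arXiv:2502.04575.

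[5] N. Ishida and Y. Hasegawa, *Accelerated Jarzynski estimator with deterministic virtual trajectories*, arXiv:2103.00529.

[6] C. S. Gardner, Phys. Fluids **6**, 839 (1963).

[7] M. Campisi, *Unified theory of classical and quantum ergotropy*, arXiv:2508.12797; *Ergotropy of macroscopic classical systems*, arXiv:2603.28388.

[8] G. Xiao and J. Gong, *Principle of minimal work fluctuations*, arXiv:1506.01185.

[9] J. Deng, A. M. Tan, P. Hänggi, and J. Gong, *Merits and qualms of work fluctuations in classical fluctuation theorems*, arXiv:1608.07025.

[10] F. Draxler, S. Wahl, C. Schnörr, and U. Köthe, *On the universality of volume-preserving and coupling-based normalizing flows*, arXiv:2402.06578.

[11] A. B. Katok, Math. USSR Izv. **7**, 535 (1973).

[12] M. Updike, N. Bohlsen, H. Qin, and N. J. Fisch, *On minimizing phase space energies*, arXiv:2503.07965.

[13] B. Kazandjian, E. Pozzoli, and M. Sigalotti, *Orbits and attainable Hamiltonian diffeomorphisms of mechanical Liouville equations*, arXiv:2509.24960.

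[14] M. Fradelizi, M. Madiman, and L. Wang, *Optimal concentration of information content for log-concave densities*, arXiv:1508.04093.

[15] M. Shaked and J. G. Shanthikumar, *Stochastic Orders* (Springer, 2007), Chap. 3.

[16] R. M. Wilson, J. Combin. Theory Ser. B **16**, 86 (1974).

[17] H. Yamabe, Osaka Math. J. **2**, 13 (1950).

[18] P. Berger and D. Turaev, *Generators of groups of Hamiltonian maps*, arXiv:2210.14710.

[19] C. Borell, Period. Math. Hungar. **6**, 111 (1975); H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

[20] S. G. Bobkov, I. Gentil, and M. Ledoux, J. Math. Pures Appl. **80**, 669 (2001).
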